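\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{{\bf 1}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\PP}{{\sf P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\G}{{\cal G}}

\begin{document}

\begin{center}
{\bf A JOINT CHARACTERIZATION OF POWER MEANS AND OF GENERALIZED GAMMA AND
LOGNORMAL DISTRIBUTIONS VIA INDEPENDENCE OF TWO STATISTICS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}
{\small\noindent
{\bf Abstract.} Lin and Stoyanov showed that, among distributions with a positive continuous
density on $(0,\infty)$, only the gamma distributions make the sample mean independent of the
quotient of a feasible definite statistic and the sample mean. We remove the density assumption
and, at the same time, leave the first statistic unspecified. Consider a sample of size $n\ge2$
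from any nondegenerate distribution on $(0,\infty)$. Let $M$ be any strictly increasing
homogeneous mean, and let $V$ be a {\it definite index}, that is, a scale-invariant statistic
which, after truncation, is comparable with a power of the relative range. We prove that $M$ and
$V$ are independent if and only if $M$ is the power mean of some real order $b$ and the $b$th
powers of the observations are gamma distributed (for $b=0$, their logarithms are normal). Thus
one independence relation determines both the statistic and the family of distributions. Wider
classes of $M$ are covered under conditions on the support or on the density. The case of the
arithmetic mean contains the two conjectures of Lin and Stoyanov.

\vspace{0.1cm}
{\bf Key words}: characterization of distributions, gamma distribution, generalized gamma
distribution, lognormal distribution, power mean, size and shape, Anosov's theorem.

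\vspace{0.1cm}
{\bf Mathematics Subject Classification 2020:} 62E10, \ 60E05, \ 39B22, \ 26E60
}

\bigskip
{\bf 1. Introduction.} For real $b\ne0$, let $\G_b$ be the family of {\it generalized gamma
distributions} with densities
\[
\frac{|b|\,\theta^a}{\Gamma(a)}\,x^{ab-1}\exp(-\theta x^b),\quad x>0,
\]
where $a>0$ and $\theta>0$. A positive random variable $X$ has its distribution in $\G_b$ exactly
when $X^b$ is gamma distributed, so $\G_1$ is the gamma family. Let $\G_0$ be the lognormal family.
With these families we associate the {\it power means}
\[
M_b(x)=\Big(\frac1n\sum_{i=1}^nx_i^b\Big)^{1/b},\quad b\ne0;\qquad M_0(x)=(x_1\cdots x_n)^{1/n}.
\]

Throughout, ${\bf X}=(X_1,\ldots,X_n)$ consists of $n\ge2$ independent observations with a common
nondegenerate distribution $F$ on $\R_+=(0,\infty)$, and $\overline X_n=M_1({\bf X})$. The
following fact is classical.

\smallskip
{\bf Size and shape property:} {\it If $F\in\G_b$, then $M_b({\bf X})$ is independent of the shape
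vector $(X_1/X_n,\ldots,X_{n-1}/X_n)$, hence of every scale-invariant statistic.}

\smallskip
For $b=1$ see Pitman [12], and for other $b\ne0$ apply that case to the variables $X_i^b$. For
$b=0$ this is the independence of the mean and the residuals of a normal sample.

The known converses are of two kinds. Those of the first kind assume independence of the
{\it whole} shape vector. They include the theorem of Lukacs [10], the results of Ferguson [2] on
means of two variables, and those of Mosimann [11]. The closest to our work is due to James [6].
For independent, not necessarily identically distributed, variables with piecewise continuous
densities, he showed that the continuous size statistics which can be independent of shape are
essentially the power means, the minimum and the maximum.

Converses of the second kind use only {\it one scalar} function of the shape, but prescribe
$\overline X_n$ as the first statistic. Hwang and Hu treated the coefficient of variation [4], and
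the relative range and the Gini coefficient [5]. Lin and Stoyanov [9] covered all quotients
$Z_n/\overline X_n$ with $Z_n$ a feasible definite statistic of degree 1 (see Section 2), assuming
that $n\ge3$ and that $F$ has a positive continuous density on $\R_+$. They asked whether the density
assumption can be dropped, and conjectured that it can for the range and for Gini's mean
difference. Their method rests on Anosov's theorem [1] for the normal distribution. For the
normal case, again with the sample mean and a density, see also Klebanov [8] and Hu and Lin [3].

Our theorem draws the conclusion of the first kind from a single scalar index. The first
statistic is an unknown of the problem, and if it is a strictly increasing homogeneous mean, no
further assumption is made on $F$.

Section 2 introduces the two classes of statistics. Theorem 1 and four corollaries are stated in
Section 3. Section 4 contains an extension of Anosov's theorem and four lemmas, from which
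Theorem 1 is deduced in Section 5. Section 6 discusses the assumptions and poses two questions.

We write $\ind$ for independence and `iff' for `if and only if'; `a.e.' refers to Lebesgue measure.

\bigskip
{\bf 2. Size functions and definite indices.} Let $x_{(1)}\le\cdots\le x_{(n)}$ be the ordered
coordinates of a vector $x$, let $\one=(1,\ldots,1)$, and put
\[
\Delta(x)=\log\big(x_{(n)}/x_{(1)}\big),\quad x\in\R_+^n.
\]
Inequalities between vectors are understood coordinatewise.

A {\bf\emph{size function}} is a Borel function $M:\R_+^n\to\R_+$ which is continuous at the point
$\one$ and satisfies $M(\one)=1$ and $M(sx)=sM(x)$ for all $s>0$. Symmetry is not required. A size
function is called

\smallskip\noindent
(i) \ {\bf\emph{locally monotone}} if, for some $\delta_0\in(0,1)$, we have $M(x)\le M(x')$ whenever
$x\le x'$, $\Delta(x)\le\delta_0$ and $\Delta(x')\le\delta_0$;

\noindent
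(ii) \ a {\bf\emph{strict mean}} if it is continuous and $x_{(1)}<M(x)<x_{(n)}$ whenever
$\Delta(x)>0$.

\smallskip
Every positive function $M$ which is homogeneous of degree 1, strictly increasing in each argument
and normalized by $M(\one)=1$ is a locally monotone strict mean. Its continuity is automatic,
since $s^{-1}x\le x'\le sx$ implies $s^{-1}M(x)\le M(x')\le sM(x)$.

A {\bf\emph{definite index}} is a Borel function $V:\R_+^n\to[0,\infty)$ such that $V(sx)=V(x)$ for
all $s>0$ and, for some constants $p>0$ and $0<c_*\le c^*$,
\begin{equation}\label{index}
c_*\min\{\Delta(x),1\}^p\le\min\{V(x),1\}\le c^*\min\{\Delta(x),1\}^p,\quad x\in\R_+^n.
\end{equation}
Two examples are $\Delta$ itself ($p=1$) and the sample variance of the logarithms ($p=2$).

In [3] and [9], a {\it feasible definite statistic} of degree 1 is a statistic
\[
Z_n=U(X_{(1)}-\overline X_n,\ldots,X_{(n)}-\overline X_n),
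\]
where $U$ is defined on the ordered vectors with zero sum, and is continuous, homogeneous of
degree 1 and positive except at the origin. By compactness, $Z_n$ lies between two positive
multiples of $X_{(n)}-X_{(1)}$. Since $X_{(n)}/n\le\overline X_n\le X_{(n)}$, the quotient
$Z_n/\overline X_n$ lies between two positive multiples of $1-\e^{-\Delta({\bf X})}$. Hence
{\it every quotient considered in} [9] {\it is a definite index}, with $p=1$.

\bigskip
{\bf 3. Main results: Theorem 1 and its corollaries.} The three cases of the theorem trade
assumptions on $M$ against assumptions on $F$.

\medskip
{\bf Theorem 1.} {\it Let ${\bf X}$ be a random sample of size $n\ge2$ from a nondegenerate
distribution $F$ on $\R_+$. Let $M$ be a size function and $V$ a definite index. Assume at least
one of the following:

\smallskip
{\rm(A)} $M$ is a locally monotone strict mean;

{\rm(B)} $M$ is locally monotone and the support of $F$ is all of $\R_+$;

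{\rm(C)} $F$ has a density whose $n$th power and logarithm are locally integrable on $\R_+$.

\smallskip\noindent
Then
\[
M({\bf X})\ \ind\ V({\bf X})\quad\Longleftrightarrow\quad
\mbox{for some } b\in\R,\ \ F\in\G_b\ \mbox{ and }\ M=M_b\ \mbox{ a.e.}
\]
If $M$ is continuous, the equality $M=M_b$ then holds everywhere.}

\smallskip
{\it Remark} 1. In case (A), $F$ may a priori be discrete or singular, and may have any support
and no moments. In case (C), the size function is arbitrary. Condition (C) holds for every
positive continuous density on $\R_+$. Each of the three cases therefore contains Theorem 1 of [9].

\medskip
{\bf Corollary 1.} {\it Let $b\in\R$, let $V$ be a definite index and let $F$ be any nondegenerate
distribution on $\R_+$. Then $M_b({\bf X})\ind V({\bf X})$ iff $F\in\G_b$. In particular, for every
$n\ge2$ and every feasible definite statistic $Z_n$ of degree $1$,}
\[
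\overline X_n\ \ind\ Z_n/\,\overline X_n\quad\Longleftrightarrow\quad
F\mbox{ \it is a gamma distribution}.
\]

Indeed, $M_b$ is strictly increasing, so (A) holds, and different orders give different power means.
Taking for $Z_n$ the range and Gini's mean difference proves Conjectures 1 and 2 of [9].

\medskip
{\bf Corollary 2.} {\it Let $V$ be a definite index and let $L_n=\sum_{i=1}^nw_iX_{(i)}$, where
$w_i\ge0$ and $\sum_iw_i=1$. Suppose that $w_1w_n>0$, or that the support of $F$ is $\R_+$. Then}
\[
L_n\ \ind\ V({\bf X})\quad\Longleftrightarrow\quad
w_1=\cdots=w_n=1/n\ \mbox{ \it and $F$ is a gamma distribution}.
\]

Here (A) or (B) holds. If $\sum_iw_ix_{(i)}=M_b(x)$ for all $x$, differentiation gives
$nw_i=(x_i/M_b(x))^{b-1}$ on the cone $x_1<\cdots<x_n$. So $(x_1/x_2)^{b-1}$ is constant there,
which forces $b=1$ and $w_i=1/n$.

For example, if $n\ge3$, no nondegenerate $F$ makes the midrange independent of the coefficient
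of variation or of the Gini coefficient. The same holds for the median and for the trimmed and
Winsorized means, among distributions with support $\R_+$.

\medskip
{\bf Corollary 3.} {\it Let $M$ be a symmetric, continuously differentiable strict mean which is not
a power mean. Then $M({\bf X})$ and $V({\bf X})$ are dependent for every definite index $V$ and every
nondegenerate $F$ on $\R_+$.}

\smallskip
By symmetry and Euler's identity, all partial derivatives of $M$ at $\one$ equal $1/n$. Being
continuous and scale-invariant, they are positive on a convex cone $\{\Delta\le\delta_0\}$, so (A)
holds. An example is the contraharmonic mean $\sum_ix_i^2/\sum_ix_i$, which is not monotone on the
whole of $\R_+^n$.

\medskip
{\bf Corollary 4.} {\it Under {\rm(A)}, {\rm(B)} or {\rm(C)}, if $M({\bf X})$ is independent of one
definite index, then it is independent of the whole shape vector.}

\smallskip
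This follows from Theorem 1 and the size and shape property.

\bigskip
{\bf 4. An extension of Anosov's theorem and auxiliary lemmas.} Anosov's theorem ([1]; see [7],
Chapter 4) concerns an equation of the form (\ref{anosov}) below, with a positive continuous
density and with mixing measures carried by the hyperplane $\sum_iu_i=0$. In the version used in
[9], after passing to logarithms, they are carried by the surface $\sum_i\e^{u_i}=n$. For us the
surface is unknown and may be irregular, so we allow arbitrary mixing measures. The general plan,
to gain smoothness from the equation and then reduce it to a differential equation of second
order, goes back to Anosov.

\medskip
{\bf Theorem 2.} {\it Let $n\ge2$, and let $f$ be a probability density on $\R$ such that $f^n$ and
$\log f$ are locally integrable. For $k=1,2,\ldots$, let $\nu_k$ be a probability measure on
$[-\varepsilon_k,\varepsilon_k]^n$, other than the unit mass at $0$, where $\varepsilon_k\to0$.
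Suppose that for each $k$ there is a constant $\lambda_k>0$ with
\begin{equation}\label{anosov}
\int\prod_{i=1}^nf(t+u_i)\,\nu_k({\rm d}u)=\lambda_k\,f(t)^n\quad\mbox{for a.e. }t\in\R.
\end{equation}
Then, up to a null set, either $f$ is a normal density or $f(t)=c\exp(abt-\theta\e^{bt})$ with
$a,c,\theta>0$ and $b\ne0$.}

\smallskip
{\it Proof.} {\it Step 1. Two differential inequalities.} Put $g=f^n$ and $q=\log g$. Then
(\ref{anosov}) reads
\begin{equation}\label{expform}
\int\exp\Big\{\frac1n\sum_{i=1}^n\big[q(t+u_i)-q(t)\big]\Big\}\,\nu_k({\rm d}u)=\lambda_k.
\end{equation}
With $\bar u=\frac1n\sum_iu_i$ and $|u|^2=\sum_iu_i^2$, define
\[
\alpha_k=\frac1{2n}\int|u|^2\dd\nu_k,\qquad\beta_k=\int\bar u\dd\nu_k,\qquad
\omega_k=\frac12\int\bar u^2\dd\nu_k,
\]
and $d_k=\alpha_k+|\beta_k|+|\lambda_k-1|$. Note that $\alpha_k>0$ and $0\le\omega_k\le\alpha_k$.
Passing to a subsequence, we may assume that
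\[
d_k^{-1}(\alpha_k,\beta_k,\omega_k,\lambda_k-1)\to(\alpha,\beta,\omega,\tau),\qquad
\alpha+|\beta|+|\tau|=1,\quad 0\le\omega\le\alpha.
\]
For a locally integrable function $\varphi$, let
\[
K_k\varphi(t)=\frac1{d_k}\int\frac1n\sum_{i=1}^n\big[\varphi(t+u_i)-\varphi(t)\big]\,\nu_k({\rm d}u).
\]
If $\psi$ is smooth with compact support, Taylor's formula shows that the adjoint operator satisfies
\[
K_k^*\psi=d_k^{-1}(\alpha_k\psi''-\beta_k\psi')+O(\varepsilon_k)
\]
uniformly, and all the functions $K_k^*\psi$ vanish outside one compact set. Hence
$K_k\varphi\to\alpha\varphi''+\beta\varphi'$ in the sense of Schwartz distributions.

By Fubini's theorem, the exponent in (\ref{expform}) is $\nu_k$-integrable for a.e.\ $t$. Jensen's
inequality then gives $d_kK_kq\le\log\lambda_k\le\lambda_k-1$ a.e. On the other hand,
$\prod_if(t+u_i)\le\frac1n\sum_ig(t+u_i)$, so (\ref{anosov}) gives $d_kK_kg\ge(\lambda_k-1)g$ a.e.
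In the limit we obtain the distributional inequalities
\begin{equation}\label{two}
\alpha q''+\beta q'\le\tau,\qquad\alpha g''+\beta g'\ge\tau g.
\end{equation}

{\it Step 2. Smoothness.} Suppose that $\alpha=0$. If also $\beta=0$, then (\ref{two}) yields
$\tau=0$, contrary to $\alpha+|\beta|+|\tau|=1$. If $\beta\ne0$, the function
$w(t)=g(t)\e^{-\tau t/\beta}$ satisfies $\beta w'\ge0$ and $\beta(\log w)'\le0$. So $w$ is a.e.\
constant, and $f$ is not integrable over $\R$. Therefore $\alpha>0$.

By the first inequality in (\ref{two}), the distribution $\alpha q'+\beta q-\tau t$ is a
nonincreasing function. It follows that $q'$ is locally integrable. After changing $f$ on a null
set, which does not affect (\ref{anosov}), $q$ is locally absolutely continuous, and then $q'$ is
locally of bounded variation. Thus $g'=gq'$, and $g''=g\,(q''+(q')^2)$ as measures. Since $g$ is
continuous and positive, (\ref{two}) becomes
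\[
\tau-\beta q'-\alpha(q')^2\ \le\ \alpha q''\ \le\ \tau-\beta q'.
\]
Both bounds are locally bounded functions. Hence $q$ is continuously differentiable and $q'$ is
locally Lipschitz. By continuity, (\ref{expform}) now holds for all $t$.

{\it Step 3. The differential equation.} At a point $t$ where $q'$ is differentiable, the integrand
in (\ref{expform}) equals
\[
1+q'(t)\,\bar u+\frac{q''(t)}{2n}\,|u|^2+\frac{q'(t)^2}{2}\,\bar u^2+o(|u|^2),\quad u\to0.
\]
Integrating, subtracting 1, dividing by $d_k\ge\alpha_k$ and letting $k\to\infty$, we get
\begin{equation}\label{riccati}
\alpha q''+\beta q'+\omega(q')^2=\tau
\end{equation}
a.e. Since $q'$ is locally absolutely continuous, $q$ is twice continuously differentiable and
(\ref{riccati}) holds everywhere.

Suppose that $\omega>0$. Then $h=\e^{\omega q/\alpha}$ is a positive solution on $\R$ of
$\alpha h''+\beta h'=(\omega\tau/\alpha)h$. The characteristic roots are real, for otherwise $h$
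would change sign. So $h$ has the form $k_1\e^{\gamma_1t}+k_2\e^{\gamma_2t}$ with
$\gamma_1\ne\gamma_2$, or $(k_1+k_2t)\e^{\gamma_1t}$. Positivity requires $k_1,k_2\ge0$ in the first
case and $k_2=0$ in the second. In both cases $f$ dominates a positive multiple of some $\e^{\gamma t}$ on $\R$, which
is impossible. Hence $\omega=0$ and (\ref{riccati}) is linear.

If $\beta=0$, then $\log f$ is a polynomial of degree at most 2, so $f$ is normal. If $\beta\ne0$,
put $b=-\beta/\alpha$. Then $f(t)=c\exp(abt-\theta\e^{bt})$ with $c>0$ and real $a,\theta$.
Integrability as $bt\to-\infty$ gives $a>0$, and integrability as $bt\to+\infty$ then gives
$\theta>0$. \qed

\medskip
To apply Theorem 2 we must show that independence produces a density of the required kind. We
work with logarithms. Let $Y=(Y_1,\ldots,Y_n)$, where $Y_i=\log X_i$ has distribution $\mu$, and put
\[
T(y)=\log M(\e^{y_1},\ldots,\e^{y_n}),\qquad D(y)=y_{(n)}-y_{(1)},\qquad Q(r)=\PP\{D(Y)\le r\}.
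\]
Thus $T(0)=0$, $T(y+t\one)=T(y)+t$, and $T$ is continuous at $0$. Let $\rho$ be the distribution of
$T(Y)$, and write $B(t,s)=[t-s,t+s]$. For $0<r<1$ define
\[
A_r=\{y\in\R^n:\ V(\e^{y_1},\ldots,\e^{y_n})\le c_*r^p\}.
\]
These sets increase with $r$ and are invariant under the shifts $y\mapsto y+t\one$. Condition
(\ref{index}) implies $c_*\le1$ and, with $\kappa=(c_*/c^*)^{1/p}\le1$,
\begin{equation}\label{tube}
\{D\le\kappa r\}\subset A_r\subset\{D\le r\}.
\end{equation}
If $M({\bf X})\ind V({\bf X})$, then
\begin{equation}\label{indep}
\PP\{T(Y)\in B,\ Y\in A_r\}=\rho(B)\,\PP\{Y\in A_r\}\quad\mbox{for all Borel $B$ and }0<r<1.
\end{equation}

If $M$ is locally monotone, then $T$ is nondecreasing on $\{D\le\delta_0\}$. Comparing $y$ with
multiples of $\one$ and with shifts of $y'$, we find that for $y,y'$ in this set
\begin{equation}\label{lip}
y_{(1)}\le T(y)\le y_{(n)},\qquad|T(y)-T(y')|\le\max_i|y_i-y_i'|.
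\end{equation}
For a strict mean, the first relation in (\ref{lip}) holds for all $y$. Whenever it holds on
$\{D\le r\}$, the conditions $T(y)\in B(t,s)$ and $y\in A_r$ place every $y_i$ in $B(t,s+r)$. So
(\ref{tube}) and (\ref{indep}) give
\begin{equation}\label{key}
\mu(B(t,s+r))^n\ \ge\ \rho(B(t,s))\,Q(\kappa r),\quad t\in\R,\ s>0.
\end{equation}
This is valid for $0<r<1$ if $M$ is a strict mean, and for $0<r\le\delta_0$ if $M$ is locally monotone.

\medskip
{\bf Lemma 1.} {\it For any distribution $\mu$ and $0<s\le r$,
\[
Q(s)\ge4^{-n}(s/r)^{n-1}Q(r)>0.
\]
If $Q(r)=O(r^{n-1})$ as $r\to0$, then $\mu$ has a density in $L^n(\R)$.}

\smallskip
{\it Proof.} Let $\sigma(r)=\sum_{j\in\mathbb Z}\mu([jr,(j+1)r))^n>0$. A sample with range at most $r$
lies in two adjacent cells of this grid. Hence $\sigma(r)\le Q(r)\le2^n\sigma(r)$. Split each cell
into $N=\lceil r/s\rceil\le2r/s$ equal parts. By convexity,
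$Q(s)\ge\sigma(r/N)\ge N^{1-n}\sigma(r)$, and the first claim follows.

Let $f_r$ be the density equal to $\mu([jr,(j+1)r))/r$ on the $j$th cell. Then
$\int f_r^n=r^{1-n}\sigma(r)\le r^{1-n}Q(r)$. If this stays bounded as $r\to0$, a subsequence of
$f_r$ converges weakly in $L^n(\R)$. Its limit is a density of $\mu$, because $f_r(t)\dd t$ converges
weakly to $\mu$. \qed

\medskip
{\bf Lemma 2.} {\it If $M$ is a strict mean, $\mu$ is nondegenerate and $(\ref{indep})$ holds, then the
support $S$ of $\mu$ is $\R$.}

\smallskip
{\it Proof.} By (\ref{key}), the support of $\rho$ is contained in $S$. By continuity of $T$, it
contains $T(S^n)$, and in particular it contains $S$. If $(t_1,t_2)$ were a gap of $S$ with
$t_1,t_2\in S$, then $T(t_1,t_2,\ldots,t_2)$ would be a point of $S$ inside the gap. So $S$ is an
interval of positive length, and it is also the support of $\rho$.

Suppose that $t_0=\inf S$ is finite. Fix $r<1$ smaller than the length of $S$, and put
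$r'=\kappa r/2$ and $C=A_r\setminus A_{r'}$. By (\ref{tube}),
\[
\{r'<D<\kappa r\}\subset C\subset\{\kappa r'\le D\le r\}.
\]
The set on the left is open and meets $S^n$, so $\PP\{Y\in C\}>0$. On the set on the right, the
function $T(y)-y_{(1)}$ is continuous, positive and shift-invariant. By compactness it is at least
some $\eta>0$ there. Hence $\PP\{T(Y)<t_0+\eta,\ Y\in C\}=0$. But by (\ref{indep}) this probability
equals $\rho((-\infty,t_0+\eta))\,\PP\{Y\in C\}>0$, a contradiction. The same argument with
$y_{(n)}-T(y)$ shows that $\sup S=\infty$. \qed

\medskip
The next lemma excludes atoms and singular components. The idea is that $\rho$ gives a short
interval at least a fixed fraction of the {\it least} $\mu$-mass of such intervals. This linear
bound is then played against the $n$th power in (\ref{key}).

\medskip
{\bf Lemma 3.} {\it If $M$ is locally monotone, $\mu$ has support $\R$ and $(\ref{indep})$ holds, then
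$\mu$ has a density $f\in L^n(\R)$ which is a.e.\ bounded away from zero on every bounded interval.}

\smallskip
{\it Proof.} Fix $\ell\ge1$, and put $I=[-\ell,\ell]$ and
\[
m(s)=\inf_{t\in I}\mu(B(t,s)),\quad s>0.
\]
Since $\mu$ has full support and $I$ is compact, $m(s)>0$. The positive constants $c_1,\ldots,c_4$
below may depend on $\ell$, but not on $t$, $s$, $r$ or $j$.

{\it Step 1.} We claim that for all sufficiently small $s$,
\begin{equation}\label{lower}
\rho(B(t,s))\ge c_1\,m(s)\quad\mbox{for all }t\in I.
\end{equation}
For $J\subset\{1,\ldots,n\}$, let $\one_J$ be its indicator vector. Call $J$ {\it idle} if
$T(-\delta\one_J)=0$ for some $\delta\in(0,\delta_0]$. By monotonicity, the same then holds for
all smaller $\delta$. The empty set is idle and the full set is not. Choose a maximal idle set $J$
and an index $i\notin J$. Fix $\delta\in(0,\delta_0/3]$ with $T(-2\delta\one_J)=0$. By maximality
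and (\ref{lip}),
\[
\eta:=-T(-\delta\one_{J\cup\{i\}})\in(0,\delta].
\]

Let $t\in[0,\ell]$, and fix the coordinates $y_j$, $j\ne i$, so that
\begin{equation}\label{box}
y_j\in[t-2\delta,t-\delta]\ \mbox{ for }j\in J,\qquad y_j\in[t,t+\eta]\ \mbox{ for }j\notin J\cup\{i\}.
\end{equation}
As long as $y_i\in[t-2\delta,t+\delta]$, we have $D(y)\le\delta_0$. If $y_i=t$, then
$y\ge t\one-2\delta\one_J$, so $T(y)\ge t$. If $y_i=t-\delta$, then
$y\le(t+\eta)\one-\delta\one_{J\cup\{i\}}$, so $T(y)\le t$. By (\ref{lip}), $T(y)$ is continuous in
$y_i$. Hence there is a point $z\in[t-\delta,t]\subset I$ such that $T(y)=t$ when $y_i=z$.

For $s\le\delta$, (\ref{lip}) now shows that $T(y)\in B(t,s)$ whenever $y_i\in B(z,s)$, and
$\mu(B(z,s))\ge m(s)$. The intervals in (\ref{box}) have length at least $\eta$ and lie in a fixed
compact set. So the probability that $(Y_j)_{j\ne i}$ satisfies (\ref{box}) is bounded below by a
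positive constant independent of $t$. Fubini's theorem gives (\ref{lower}) for $t\in[0,\ell]$. For
$t\in[-\ell,0]$, apply the same argument to the sample $-Y$ and the function $y\mapsto-T(-y)$.

{\it Step 2.} Let $r>0$ be small and put $s_j=(1+2^{-j})r$ for $j\ge0$. Apply (\ref{key}) with
$s_{j+1}$ and $s_j-s_{j+1}=2^{-j-1}r$ in place of $s$ and $r$. Together with (\ref{lower}) and
Lemma 1, this gives
\[
m(s_j)^n\ \ge\ c_1\,m(s_{j+1})\,Q(\kappa2^{-j-1}r)\ \ge\ c_2\,2^{-j(n-1)}\,Q(r)\,m(s_{j+1}).
\]
In terms of $\xi_j=\log\big(m(s_j)/Q(r)^{1/(n-1)}\big)$, this says that
\[
n\,\xi_j\ \ge\ \xi_{j+1}+\log c_2-j(n-1)\log2.
\]
Multiplying by $n^{-j-1}$ and summing over $0\le j<N$, we obtain
\[
\xi_0\ \ge\ n^{-N}\xi_N+\sum_{j=0}^{N-1}n^{-j-1}\big[\log c_2-j(n-1)\log2\big].
\]
For fixed $r$ the sequence $\xi_N$ is bounded, because $0<m(r)\le m(s_N)\le1$. As $N\to\infty$,
the sum converges to a finite limit which does not depend on $r$. Thus, for all small $r$,
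\begin{equation}\label{mQ}
m(2r)\ge c_3\,Q(r)^{1/(n-1)}.
\end{equation}

{\it Step 3.} We have $2\ell\,m(2r)\le\int_\R\mu(B(t,2r))\dd t=4r$. So (\ref{mQ}) yields
$Q(r)=O(r^{n-1})$, and by Lemma 1, $\mu$ has a density $f\in L^n(\R)$. Lemma 1 also gives
$Q(r)\ge4^{-n}Q(1)\,r^{n-1}$ for $r\le1$, so (\ref{mQ}) yields $m(2r)\ge c_4r$ for small $r$. By
Lebesgue's differentiation theorem, $f\ge c_4/4$ a.e.\ on $I$. Since $\ell$ was arbitrary, the lemma
is proved. \qed

\medskip
The last lemma corresponds to the derivation of the integro-functional equation in [3] and [9].
We use a shear in place of their change of variables, so that $T$ need not be smooth. Put
\[
\varepsilon(r)=r+\sup\{|T(z)|:\ \max_i|z_i|\le r\}.
\]
Since $T$ is continuous at $0$, we have $\varepsilon(r)\to0$ as $r\to0$.

\medskip
{\bf Lemma 4.} {\it Let $M$ be any size function. Suppose that $(\ref{indep})$ holds and that $\mu$ has an
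a.e.\ positive density $f$ with $f^n$ locally integrable. Then for every small $r>0$ there are a
constant $\lambda_r>0$ and a probability measure $\nu_r$ on $[-\varepsilon(r),\varepsilon(r)]^n$,
with no mass at $0$, such that}
\[
\int\prod_{i=1}^nf(t+u_i)\,\nu_r({\rm d}u)=\lambda_r\,f(t)^n\quad\mbox{\it for a.e. }t\in\R.
\]

{\it Proof.} Let $H=\{z\in\R^n:z_n=0\}$, equipped with $(n-1)$-dimensional Lebesgue measure, and put
$u(z)=z-T(z)\one$. The map $(t,z)\mapsto t\one+u(z)$ is a bijection of $\R\times H$ onto $\R^n$. It
preserves Lebesgue measure, because it is the shear $(t,z)\mapsto(t-T(z),z)$ followed by the
volume-preserving linear map $(t,z)\mapsto t\one+z$. Moreover $T(t\one+u(z))=t$, and
$t\one+u(z)\in A_r$ iff $z\in A_r$.

By (\ref{tube}), the set $A_r\cap H$ has a finite positive measure $v_r$, and $\max_i|z_i|\le r$ on it.
Let $\nu_r$ be the distribution of $u(z)$ when $z$ is uniform on $A_r\cap H$. It is carried by the
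stated cube, and it has no mass at $0$ because $u(z)=0$ only for $z=0$. Put
$h_r(t)=\int\prod_if(t+u_i)\,\nu_r({\rm d}u)$. Then (\ref{indep}) becomes
\[
\int_Bh_r(t)\dd t=k_r\,\rho(B),\qquad k_r=\PP\{Y\in A_r\}/v_r>0.
\]
By H\"older's inequality and the continuity of translations in $L^n$, we have $h_r\to f^n$ in $L^1$
on bounded intervals as $r\to0$. Taking a bounded interval $B$ with $\rho(B)>0$, we see that $k_r$
tends to a limit $k_0\in(0,\infty)$. Consequently $f(t)^n\dd t=k_0\,\rho({\rm d}t)$, and
$h_r=(k_r/k_0)f^n$ a.e. \qed

\bigskip
{\bf 5. Proof of Theorem 1.}

{\it Step 1. Sufficiency.} Let $F\in\G_b$ and $M=M_b$ a.e. Then $M({\bf X})=M_b({\bf X})$ almost
surely. Since $V$ is scale-invariant, the size and shape property gives $M({\bf X})\ind V({\bf X})$.

\smallskip
{\it Step 2. Necessity: the distribution.} Let $M({\bf X})\ind V({\bf X})$, so that (\ref{indep})
holds. By Lemma 2, condition (A) implies (B). Under (B), Lemma 3 shows that $\mu$ has a density $f$
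with $f^n$ and $\log f$ locally integrable on $\R$. Under (C) the same is true, because
$f(t)=\e^tf_X(\e^t)$, where $f_X$ is the density of $F$.

In all three cases, Lemma 4, used along a sequence $r\to0$, provides the hypotheses of Theorem 2. If
$f$ is normal, then $F\in\G_0$. If $f(t)=c\exp(abt-\theta\e^{bt})$, the substitution $x=\e^t$ shows
that $F\in\G_b$. Thus $F\in\G_b$ for some real $b$.

\smallskip
{\it Step 3. Necessity: the statistic.} For this $b$, put
\[
T_b(y)=\log M_b(\e^{y_1},\ldots,\e^{y_n}),\qquad W=T-T_b.
\]
The function $W$ is shift-invariant. If $y\in A_r$, then $z=y-y_n\one$ satisfies $\max_i|z_i|\le r$,
and hence $|W(y)|=|W(z)|\le\varepsilon(r)$.

By the size and shape property, $T_b(Y)$ is independent of the pair $(W(Y),V({\bf X}))$. Let $\phi$
be the characteristic function of $T_b(Y)$. By (\ref{indep}), conditioning on $\{Y\in A_r\}$ does
not change the characteristic function of $T(Y)=T_b(Y)+W(Y)$. Therefore
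\[
\phi(s)\,\EE\,\e^{{\rm i}sW(Y)}=\phi(s)\,\EE\big[\e^{{\rm i}sW(Y)}\,\big|\,Y\in A_r\big]
\ \longrightarrow\ \phi(s)\quad\mbox{as }r\to0.
\]
Since $\phi$ has no zeros near the origin, $\EE\,\e^{{\rm i}sW(Y)}=1$ for all small $s$. Hence
$W(Y)=0$ almost surely. As $Y$ has a positive density on $\R^n$, we conclude that $M=M_b$ a.e., and
everywhere if $M$ is continuous. Theorem 1 is proved. \qed

\bigskip
{\bf 6. Final comments and two questions.} Independence entered the proof only through
(\ref{indep}), and only for small $r$. So in Theorem 1 it is enough that $M({\bf X})$ be independent
of each event $\{V({\bf X})\le v\}$ with $v>0$ sufficiently small.

The following examples show the role of the assumptions.

\smallskip
{\it Strictness in {\rm(A)} and full support in {\rm(B)} cannot be omitted.} The minimum is a
continuous monotone size function. For a Pareto sample it is independent of the whole shape
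vector, by the lack of memory of the logarithms. There are exceptions of other types too. Let
$n=3$, let $F$ be uniform on $\{1,2\}$, let $M$ be the median and let $V=\Delta$. Interchanging the
values 1 and 2 preserves $V({\bf X})$ and the distribution of the sample, and it switches the
median. Hence $M({\bf X})\ind V({\bf X})$.

\smallskip
{\it Continuity of $M$ at $\one$ cannot be omitted in {\rm(C)}.} Let $M=2M_1$ on $\{x_1<x_2\}$ and
$M=M_1$ elsewhere. For a gamma sample, $\overline X_n$, $\Delta({\bf X})$ and the event $\{X_1<X_2\}$
are mutually independent. So $M({\bf X})\ind\Delta({\bf X})$, although $M$ is not a power mean.

\smallskip
{\it Scale invariance of $V$ alone is not enough.} For every continuous $F$, the indicator of
$\{X_1<X_2\}$ is independent of $\overline X_n$.

\smallskip
Two problems are not settled by our arguments.

\smallskip
{\bf Question 1.} {\it Does the conclusion of Theorem {\rm1} hold for every strict mean and every
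nondegenerate $F$, without local monotonicity?}

\smallskip
By Lemma 2, a counterexample would have support $\R_+$, and by Theorem 1 it would violate (C).

\smallskip
{\bf Question 2.} {\it Let $M$ be a symmetric size function, nondecreasing in each argument, and let
$F$ be continuous with support different from $\R_+$. If $M({\bf X})$ is independent of a definite
index, must $F$ be a Pareto or a power-function distribution?}

\bigskip
\begin{center}
REFERENCES
\end{center}

\noindent
1. D.\,V. Anosov, ``On an integral equation from statistics'', {\it Vestnik Leningrad State Univ.,
Ser. III Math. Mech. Astron.} {\bf 19} (1964), 151--154. (In Russian)

\noindent
2. T.\,S. Ferguson, ``A characterization of the exponential distribution'', {\it Ann. Math. Statist.}
{\bf 35} (1964), 1199--1207.

\noindent
3. C.-Y. Hu, G.\,D. Lin, ``Characterizations of the normal distribution via the independence of the
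sample mean and the feasible definite statistics with ordered arguments'', {\it Ann. Inst. Statist.
Math.} {\bf 74} (2022), 473--488.

\noindent
4. T.-Y. Hwang, C.-Y. Hu, ``On a characterization of the gamma distribution: the independence of the
sample mean and the sample coefficient of variation'', {\it Ann. Inst. Statist. Math.} {\bf 51}
(1999), 749--753.

\noindent
5. T.-Y. Hwang, C.-Y. Hu, ``On some characterizations of population distributions'', {\it Taiwanese
J. Math.} {\bf 4} (2000), 427--437.

\noindent
6. I.\,R. James, ``Characterization of a family of distributions by the independence of size and
shape variables'', {\it Ann. Statist.} {\bf 7} (1979), 869--881.

\noindent
7. A.\,M. Kagan, Yu.\,V. Linnik, C.\,R. Rao, {\it Characterization Problems in Mathematical
Statistics.} Wiley, New York, 1973.

\noindent
8. L.\,B. Klebanov, ``A remark on independence of a tubular statistic and the sample mean'',
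{\it Theory Probab. Appl.} {\bf 16} (1971), 732--733.

\noindent
9. G.\,D. Lin, J.\,M. Stoyanov, ``New characterizations of the gamma distribution via independence of
two statistics by using Anosov's theorem'', {\it Theory Probab. Appl.} {\bf 69} (2025), 592--604.
(Statement numbers refer to arXiv:2207.11473.)

\noindent
10. E. Lukacs, ``A characterization of the gamma distribution'', {\it Ann. Math. Statist.} {\bf 26}
(1955), 319--324.

\noindent
11. J.\,E. Mosimann, ``Size allometry: size and shape variables with characterizations of the lognormal
and generalized gamma distributions'', {\it J. Amer. Statist. Assoc.} {\bf 65} (1970), 930--945.

\noindent
12. E.\,J.\,G. Pitman, ``The `closest' estimates of statistical parameters'', {\it Proc. Cambridge
Philos. Soc.} {\bf 33} (1937), 212--222.

\end{document}
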